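# Geometric Phase of the Disturbance Estimates in Adaptive Aerial Transportation of a Rigid Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what is learned by Lee's geometric adaptive controller for a rigid body carried by $n\ge3$ quadrotors. We consider constant disturbances, directly commanded thrust vectors, slow maneuvers, and small errors about a regular hover formation. At hover, an $n$-dimensional part of the estimation error is hidden, namely the error in the estimated link tensions. When this part dominates initially, a slow maneuver parallel transports it along the attitude path of the payload. On a closed path along which every link keeps turning, traversed at a slowly varying speed, it then decays if and only if the integral of the squared speed diverges. The holonomy group of the transport is the whole of $\mathsf{SO}(n)$ for small disturbances, under an explicit generic condition on the attachment points, and for all but finitely many values of a gain ratio. In that case there is a command for which the payload comes to rest and all thrusts converge, while the estimates accumulate at every point of an $(n-1)$-dimensional ellipsoid.

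## I. Introduction

Several quadrotors can control both the position and the attitude of a suspended rigid body [1], [2]. Lee [3] added an unknown force on each quadrotor and an unknown force and moment on the payload, and compensated for them with an adaptive law. The stability result of [3] states that the tracking errors converge and that the estimates remain bounded. Later work has augmented this estimator with neural networks [4], or has estimated the inertial properties of the payload [5], [6].

The model of [3] has a particular redundancy. A force on a quadrotor along its link has the same effect on the motion as a force on the payload along that link, and the two differ only in the link tension. There are therefore $n$ directions in parameter space that cannot be observed at hover, and they turn when the formation turns. It is natural to expect that turning them will gradually remove the error. The objective of this paper is to determine what actually happens.

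General adaptive control theory does not settle this. Persistent excitation gives exponential convergence of the estimates [7], [8], and weaker sufficient conditions are known for gradient estimators [9]. Without excitation, the estimates of a class of adaptive stabilizers converge to constants [10]. These results do not describe the motion of an error that lies in a slowly turning unexcited subspace.

We obtain three results. First, the hidden error follows a connection on the attitude manifold of the payload, with a deviation bounded by the energy of the command rather than by its duration or length. Second, we give a necessary and sufficient condition for parameter convergence along closed paths on which every link keeps turning, with upper and lower bounds on the rate. Third, we show that the holonomy group is generically $\mathsf{SO}(n)$ when the disturbances are small. Slowly rocking the payload can then move a tension error from one link to another, and the estimates can fail to converge even when the command and all physical variables converge.

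Parallel transport of a slowly moving kernel goes back to Kato [11]. Its non-abelian holonomy is due to Wilczek and Zee [12], and geometric phases of dissipative systems appear in [13]. The closest mathematical work is that of Avron, Fraas, Graf and Grech [14], who treat linear contracting evolutions at rate $\varepsilon$ over times of order $1/\varepsilon$. We borrow their splitting and their first-order correction, and we prove estimates for the nonlinear closed loop on an infinite horizon. To our knowledge, the connection induced by this adaptive law, its holonomy group, and the consequences for the estimates have not been studied.

All of the results are local in the errors. They concern constant disturbances and the simplified model of [3], in which the thrust vectors are the inputs. As in [3], the accelerations and derivatives used by the controller are taken to be exact.

## II. Problem Formulation

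The payload has mass $m_0$, inertia matrix $J_0$, position $x_0\in\mathbb R^3$, attitude $R_0\in\mathsf{SO}(3)$ and body angular velocity $\Omega_0$. The $i$-th quadrotor has mass $m_i$ and position $x_i=x_0+R_0\rho_i-l_iq_i$. Here $l_i$ is the link length, $q_i\in\mathsf S^2$ is the link direction, and $\rho_i$ is the attachment point relative to the mass center. The points $\rho_i$ are not collinear. We write $\dot q_i=\omega_i\times q_i$ with $\omega_i\cdot q_i=0$. The vector $e_3$ points along gravity, and $\hat ab=a\times b$.

### A. Equations of Motion

Let $u_i\in\mathbb R^3$ be the thrust and $T_i$ the link tension. The unknown constant disturbance is $\theta=(\theta_x,\theta_R,\theta_1,\dots,\theta_n)\in\mathbb R^{6+3n}$. The equations of motion are

$$
\begin{aligned}
m_0(\ddot x_0-ge_3)&=\theta_x-\textstyle\sum_iT_iq_i,\\
J_0\dot\Omega_0+\hat\Omega_0J_0\Omega_0&=\theta_R-\textstyle\sum_iT_i\hat\rho_iR_0^Tq_i,\\
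m_i(\ddot x_i-ge_3)&=u_i+\theta_i+T_iq_i .
\end{aligned}\tag{1}
$$

Eliminating $T_i$ gives the simplified model of [3] with identity regressors. For $\lambda\in\mathbb R^n$, define

$$
N(R_0,q)\lambda=\Big(-\sum_i\lambda_iq_i,\ -\sum_i\lambda_i\hat\rho_iR_0^Tq_i,\ \lambda_1q_1,\dots,\lambda_nq_n\Big).\tag{2}
$$

The disturbance and the tensions enter (1) only through $\theta+NT$. Hence, while $(R_0,q)$ is constant, no measurement of motion and thrust distinguishes $\theta$ from $\theta+N\lambda$.

### B. Adaptive Control System

We recall the controller of [3]. Let $x_d(t),R_d(t)$ be a smooth command with $\dot R_d=R_d\hat\Omega_d$. Put $\Omega_c=R_0^TR_d\Omega_d$ and

$$
e_x=x_0-x_d,\qquad e_R=\tfrac12(R_d^TR_0-R_0^TR_d)^\vee,\qquad e_\Omega=\Omega_0-\Omega_c .
$$

The estimate of $\theta$ is $\bar\theta$, and $\tilde\theta=\theta-\bar\theta$. The desired force and moment are

$$
\begin{aligned}
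F_d&=m_0(-k_xe_x-k_v\dot e_x+\ddot x_d-ge_3)-\bar\theta_x-\textstyle\sum_iq_iq_i^T\bar\theta_i,\\
M_d&=-k_Re_R-k_\Omega e_\Omega+\hat\Omega_cJ_0\Omega_c+J_0R_0^TR_d\dot\Omega_d-\bar\theta_R-\textstyle\sum_i\hat\rho_iR_0^Tq_iq_i^T\bar\theta_i .
\end{aligned}\tag{3}
$$

A missing transpose in the last term of $M_d$ in [3] has been restored. Let $(\mu_{i_d})$ be the minimum-norm solution of $\sum_i\mu_{i_d}=F_d$ and $\sum_i\hat\rho_iR_0^T\mu_{i_d}=M_d$. Define

$$
q_{i_d}=-\frac{\mu_{i_d}}{\|\mu_{i_d}\|},\quad \omega_{i_d}=q_{i_d}\times\dot q_{i_d},\quad e_{q_i}=q_{i_d}\times q_i,\quad e_{\omega_i}=\omega_i+\hat q_i^2\omega_{i_d}.
$$

With $a_i=\frac{d^2}{dt^2}(x_0+R_0\rho_i)-ge_3$, the thrust is

$$
\begin{aligned}
u_i={}&q_iq_i^T\mu_{i_d}+m_il_i\|\omega_i\|^2q_i+m_ia_i-(I-q_iq_i^T)\bar\theta_i\\
&+m_il_i\hat q_i\{-k_qe_{q_i}-k_\omega e_{\omega_i}-(q_i\cdot\omega_{i_d})\dot q_i-\hat q_i^2\dot\omega_{i_d}\}.
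\end{aligned}\tag{4}
$$

The estimation error acts on the tracking errors through $b=\mathcal B(R_0,q)\tilde\theta$, whose components are

$$
b_x=\frac1{m_0}\Big(\tilde\theta_x+\sum_iq_iq_i^T\tilde\theta_i\Big),\quad
b_R=\tilde\theta_R+\sum_i\hat\rho_iR_0^Tq_iq_i^T\tilde\theta_i,\quad
b_i=-\frac{\hat q_i\tilde\theta_i}{m_il_i}.\tag{5}
$$

Let $\sigma$ have components $\sigma_x=\dot e_x+c_xe_x$, $\sigma_R=e_\Omega+c_Re_R$ and $\sigma_i=e_{\omega_i}+c_qe_{q_i}$. The adaptive law is

$$
\dot{\bar\theta}=H\mathcal B^T\sigma,\qquad H=\mathrm{diag}[h_xI,h_RI,h_1I,\dots,h_nI].\tag{6}
$$

All gains are positive. The parameter projection of [3] is inactive near $\bar\theta=\theta$, so it is omitted. By (1) and (4), the true tension and its estimate are

$$
T_i=-q_i\cdot(\mu_{i_d}+\theta_i),\qquad \bar T_i=-q_i\cdot(\mu_{i_d}+\bar\theta_i).\tag{7}
$$

### C. Estimation Problem

Suppose that the payload is at rest at the commanded pose with attitude $R$, and that $\bar\theta=\theta$. Then (3) defines the desired link directions as a function $q_d=\mathcal D(R,q)$. We fix a compact set $\mathcal A\subset\mathsf{SO}(3)$ of commanded attitudes.

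**(A1) Regular formation.** On a neighborhood of $\mathcal A$, the equation $q=\mathcal D(R,q)$ has a smooth solution $q^*(R)$ at which $\mu_{i_d}\neq0$, $e_3\cdot q_i^*>0$, and $I-\partial_q\mathcal D$ is invertible.

The formation is explicit when $\theta=0$. Define

$$
\bar\rho=\frac1n\sum_i\rho_i,\quad r_i=\rho_i-\bar\rho,\quad \mathbb I=-\sum_i\hat r_i^2,\quad \Lambda=n\,\mathbb I^{-1}\hat{\bar\rho},\quad L_i=I+\hat r_i\Lambda .
$$

For any $f\in\mathbb R^3$, the forces $L_if/n$ have resultant $f$ and zero moment. They are also of the form $f_1+f_2\times\rho_i$, so they are the minimum-norm allocation. Therefore

$$
q_i^*(R)=R\frac{L_i\gamma}{\|L_i\gamma\|},\qquad\gamma=R^Te_3 .\tag{8}
$$

Let $\mathcal U$ be the open set of attitudes with $\gamma\cdot L_i\gamma>0$ for all $i$. It is nonempty because $L_i\bar\rho=\bar\rho$, and $L_i=I$ if $\bar\rho=0$. By the implicit function theorem, (A1) holds on any compact subset of $\mathcal U$ for all sufficiently small $\theta$.

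Let $z$ collect $e_x,\dot e_x,e_R,e_\Omega$ and the horizontal components of $e_{q_i},e_{\omega_i}$. These components determine $e_{q_i},e_{\omega_i}$, as both vectors are normal to $q_i$. The tracking part of the Lyapunov function of [3] is

$$
\begin{aligned}
\mathcal V_0={}&\tfrac12\|\dot e_x\|^2+\tfrac12k_x\|e_x\|^2+c_xe_x\cdot\dot e_x+\tfrac12e_\Omega\cdot J_0e_\Omega+\tfrac12k_R\mathrm{tr}[I-R_d^TR_0]+c_Re_R\cdot J_0e_\Omega\\
&+\textstyle\sum_i\{\tfrac12\|e_{\omega_i}\|^2+k_q(1-q_i\cdot q_{i_d})+c_qe_{q_i}\cdot e_{\omega_i}\}.
\end{aligned}
$$

**(A2) Stabilizing gains.** At each hover with attitude in $\mathcal A$, the quadratic part of $\mathcal V_0$ is positive-definite, and its derivative along the linearized dynamics of $z$ with $\tilde\theta=0$ is negative-definite.

Appendix A shows that such gains exist. The condition places no restriction on $H$. We wish to describe $\bar\theta(t)$ when

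$$
\nu=(\Omega_d,\dot\Omega_d,\ddot\Omega_d,\Omega_d^{(3)},\ddot x_d,x_d^{(3)},x_d^{(4)})
$$

is small. We call $E(t)=\int_0^t\|\nu\|^2dt$ the *energy* of the command.

## III. Estimation Error Along Slow Maneuvers

### A. Hidden Component

Let $N_*(R)=N(R,q^*(R))$ and $G=N_*^TH^{-1}N_*$. Evaluating these at $R_d(t)$, define

$$
\xi=(z,H^{-1/2}\tilde\theta),\qquad \lambda=G^{-1}N_*^TH^{-1}\tilde\theta,\qquad w=\big(z,H^{-1/2}(\tilde\theta-N_*\lambda)\big).
$$

We call $\lambda\in\mathbb R^n$ the *hidden error* and $w$ the *visible error*. With $\|\lambda\|_G^2=\lambda^TG\lambda$, we have $\|\xi\|^2=\|w\|^2+\|\lambda\|_G^2$.

**Proposition 1.** Assume (A1) and (A2). There are $\delta,\varepsilon,C>0$ such that the following hold whenever $R_d(t)\in\mathcal A$, $\|\nu(t)\|\le\varepsilon$ for all $t$, and $\|\xi(0)\|\le\delta$.

- (i) Near the formation $q^*$, the closed loop is a smooth differential equation for $\xi$. Its solution exists for all $t\ge0$, and $\|\xi(t)\|\le C\|\xi(0)\|$.
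- (ii) The estimates satisfy $N(R_0,q)^TH^{-1}\dot{\bar\theta}=0$.
- (iii) If $\nu\equiv0$, every such state with $w=0$ is an equilibrium. Its link directions, tensions and thrusts do not depend on $\lambda$, and $\bar T_i-T_i=\lambda_i$.

*Proof.* See Appendix A.

### B. Parallel Transport

Property (ii) is a velocity constraint on the estimates. If the visible error were exactly zero, substituting $\tilde\theta=N_*\lambda$ into it would give

$$
d\lambda+\Gamma\lambda=0,\qquad\Gamma=G^{-1}N_*^TH^{-1}dN_* .\tag{9}
$$

This defines a connection over the attitudes of the payload, and it preserves $\|\cdot\|_G$. Let $\mathcal T(t)$ be its parallel transport along $R_d$ from time $0$ to time $t$. It depends on the path but not on the speed.

We consider initial errors whose hidden part dominates:

$$
0<\|\xi(0)\|\le\delta,\qquad \eta_0:=\|w(0)\|/\|\lambda(0)\|_G\le1 .\tag{10}
$$

This set has nonempty interior, and it contains the nonzero equilibria of Proposition 1(iii).

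**Proposition 2.** Assume (A1) and (A2). There are $\delta,\varepsilon,C>0$ such that every command in $\mathcal A$ with $\sup\|\nu\|\le\varepsilon$, and every initial error satisfying (10), have the following properties for all $t\ge0$.

- (i) $\|\lambda(t)-\mathcal T(t)\lambda(0)\|_G\le C(\eta_0^2+E(t))\|\lambda(0)\|_G$, and $\|w(t)\|\le C(\eta_0+\sup\|\nu\|)\|\lambda(0)\|_G$.
- (ii) $\|\lambda(t)\|_G\ge e^{-C(\eta_0^2+E(t))}\|\lambda(0)\|_G$.
- (iii) If $E(\infty)<\infty$, then $w(t)\to0$, and $\mathcal T(t)^{-1}\lambda(t)$ converges to a nonzero vector.

*Proof.* See Appendix B.

A fixed path flown in time $t_f$ has energy $O(1/t_f)$. Starting from a hover equilibrium, the controller therefore removes a vanishing fraction of the hidden error as the path is flown more slowly, however widely the formation turns.

### C. Rate of Learning

The next result shows that the dependence on energy in Proposition 2(ii) has the right order.

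**Proposition 3.** Assume (A1) and (A2). Let $(x(s),R(s))$ be a smooth periodic curve with $R(s)\in\mathcal A$, such that $\frac d{ds}q_i^*(R(s))\neq0$ for all $i$ and $s$. There are $\delta,\varepsilon,c,C>0$ with the following property. Let the command be $(x(s(t)),R(s(t)))$, where the speed $v=\dot s$ satisfies $0\le v\le\varepsilon$ and $|v^{(k)}|\le\varepsilon v$ for $k=1,2,3$. Then every initial error satisfying (10) gives

$$
c\,e^{-C\int_0^tv^2}\|\xi(0)\|\le\|\lambda(t)\|_G\le\|\xi(t)\|\le C\,e^{-c\int_0^tv^2}\|\xi(0)\| .\tag{11}
$$

In particular, $\bar\theta(t)\to\theta$ if and only if $\int_0^\infty v^2dt=\infty$. The upper bound holds for all $\|\xi(0)\|\le\delta$.

*Proof.* See Appendix C.

At a small constant speed, reducing the error by a large fixed factor takes a time of order $v^{-2}$, and hence a number of laps of order $v^{-1}$. For $v=\varepsilon(1+\varepsilon t)^{-a}$ with $0<a\le1$, the payload completes infinitely many laps, but the estimates converge to the true values exactly when $a\le1/2$.

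## IV. Holonomy of the Adaptive Law

We now determine what a closed slow maneuver can do to the hidden error. Transport around a loop based at $R_*$ belongs to the group $\mathsf{SO}(G)\cong\mathsf{SO}(n)$ of orientation-preserving isometries of $G(R_*)$. We say that the holonomy is *full at $R_*$* if every element of this group is realized by a loop in every neighborhood of $R_*$.

**(A3) Attachment points.** For all $i\ne j$, we have $\rho_i\times\bar\rho\ne0$, $(\rho_i-\rho_j)\times\bar\rho\neq0$, and $\operatorname{rank}L_i\ge2$.

When $\theta=0$ and $\bar\rho$ is vertical, all links are vertical. The first two conditions say that the links then lie on distinct lines, none of which passes through the mass center. Appendix D shows that (A3) holds for an open dense set of attachments. It also holds whenever the points are distinct, none is at their centroid, and they lie in a plane that misses the mass center, such as the top face of a box.

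**Proposition 4.** Assume (A3). Fix $R_*\in\mathcal U$ and positive numbers $h_x,h_R,h_1^\circ,\dots,h_n^\circ$, and let $h_i=\tau h_i^\circ$. For all but finitely many $\tau>0$, there is $\theta_0>0$ such that the holonomy of (9) is full at $R_*$ whenever $\|\theta\|<\theta_0$.

*Proof.* See Appendix D.

Some condition on the attachments is necessary. If $\bar\rho=0$ and $\theta=0$, then $N_*(1,\dots,1)^T$ is constant, so every loop fixes $(1,\dots,1)^T$.

**Proposition 5.** Assume (A1) and (A2) on a compact neighborhood $\mathcal A$ of $R_*$. Suppose that the holonomy is full at $R_*$, as in Proposition 4, and take $\delta$ from Proposition 2.

- (i) Let $Z\in\mathsf{SO}(G)$ and $\epsilon>0$. There is a smooth command on a finite interval $[0,t_f]$, with $x_d$ fixed and $R_d$ within $\epsilon$ of $R_*$, that begins and ends at rest at $R_*$ and has the following property. Every solution with $w(0)=0$ and $\|\lambda(0)\|_G\le\delta$ satisfies
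$$\|\lambda(t_f)-Z\lambda(0)\|_G\le\epsilon\|\lambda(0)\|_G,\qquad \sup_t\|w(t)\|\le\epsilon\|\lambda(0)\|_G .$$
- (ii) There is a single smooth command, with $x_d$ fixed, $R_d(t)\to R_*$ and $\nu(t)\to0$, that has the following property for every initial error satisfying (10). The tracking errors converge to zero, and $q_i$, $T_i$, $u_i$ converge. The set of limit points of $\bar\theta(t)$ is the entire ellipsoid
$$\{\theta-N_*(R_*)\lambda:\ \|\lambda\|_G=\varrho_\infty\},$$
where $\varrho_\infty>0$ depends on the initial error. In particular, none of the estimated tensions $\bar T_i$ converges.

*Proof.* See Appendix E.

By (i), an error in the estimated tension of one link can be transferred to any other link, with arbitrarily small payload motion and almost no change in $\|\lambda\|_G$. By (ii), a settled formation does not imply settled estimates. This matters if $\bar T_i$ is used to judge whether a cable is taut, or $\bar\theta_x$ to weigh the payload. Adaptive laws that use recorded data need not satisfy Proposition 1(ii), and these conclusions do not apply to them.

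## V. Numerical Example

The transport has a closed form for a yaw turn. Let $\theta=0$ and $R(s)=\exp(s\hat e_3)R(0)$. Let $\alpha,\beta\in\mathbb R^n$ list the first and the second components of the vectors $q_i^*(R(0))$. By (8) and (9), $G$ is constant along the turn, and

$$
\frac{d\lambda}{ds}=\frac1{h_x}G^{-1}(\alpha\beta^T-\beta\alpha^T)\lambda .
$$

One full turn therefore rotates the hidden error in the plane spanned by $G^{-1}\alpha$ and $G^{-1}\beta$, through the angle

$$
\phi=\frac{2\pi}{h_x}\sqrt{(\alpha^TG^{-1}\alpha)(\beta^TG^{-1}\beta)-(\alpha^TG^{-1}\beta)^2}.
$$

The box simulated in [3] has $\rho_1=[0.5,0,-0.1]^T$ and $\rho_{2,3}=[-0.5,\pm0.4,-0.1]^T\,\mathrm m$. These points lie on its top face, so (A3) holds. Take $H=I$ in SI units, and let $R(0)$ be the roll with $\gamma=[0,0.6,0.8]^T$. Evaluating (8) gives

$$
\alpha\approx\begin{bmatrix}0\\-0.191\\0.125\end{bmatrix},\quad
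\beta\approx\begin{bmatrix}-0.054\\0.274\\-0.099\end{bmatrix},\quad
G\approx\begin{bmatrix}2.253&0.726&0.746\\0.726&2.297&0.984\\0.746&0.984&2.296\end{bmatrix},
$$

and $\phi\approx4.7^\circ$. No link is vertical, so Proposition 3 also applies. In the slow limit the hidden error precesses by this angle on every turn, like the plane of a Foucault pendulum, while the fraction removed per turn tends to zero. These numbers come from the formulas above and are not a simulation.

## Appendix

Throughout, $c,C$ and the constants in $O(\cdot)$ are positive and independent of time, of the initial error, and of the sufficiently small numbers $\delta,\varepsilon$. They are uniform over the commands considered.

### A. Error Dynamics and Proof of Proposition 1

*a) Error dynamics.* Substituting (3) and (4) into (1) gives

$$
\begin{aligned}
\ddot e_x&=-k_xe_x-k_v\dot e_x+b_x+Y_x,\\
J_0\dot e_\Omega&=-k_Re_R-k_\Omega e_\Omega+b_R+Y_R+Y_\Omega,\\
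-\hat q_i^2\dot e_{\omega_i}&=-k_qe_{q_i}-k_\omega e_{\omega_i}+b_i,
\end{aligned}\tag{12}
$$

where

$$
Y_x=\frac1{m_0}\sum_i\hat q_i^2\mu_{i_d},\quad Y_R=\sum_i\hat\rho_iR_0^T\hat q_i^2\mu_{i_d},\quad Y_\Omega=\hat\Omega_cJ_0\Omega_c-\hat\Omega_0J_0\Omega_0+J_0\hat e_\Omega\Omega_c .
$$

Here $Y_x,Y_R=O(\sum_i\|e_{q_i}\|)$ and $Y_\Omega=O(\|e_\Omega\|^2+\|\Omega_d\|\|e_\Omega\|)$. The kinematics give

$$
\begin{gathered}
\dot e_R=\tfrac12(\mathrm{tr}[R_0^TR_d]I-R_0^TR_d)e_\Omega,\qquad q_i\cdot\dot e_{\omega_i}=-\dot q_i\cdot e_{\omega_i},\\
\dot e_{q_i}=\omega_{i_d}\times e_{q_i}+q_{i_d}\times(e_{\omega_i}\times q_i).
\end{gathered}\tag{13}
$$

Since $q_{i_d}$ depends on $q$, these equations are implicit. We solve them near $(\xi,\nu)=0$, uniformly for $R_d\in\mathcal A$. The data $(\xi,R_d,\nu)$ determine $R_0,\Omega_0,\bar\theta$. The link directions satisfy

$$
\sqrt{1-\|e_{q_i}\|^2}\,q_i+q_i\times e_{q_i}=-\mu_{i_d}/\|\mu_{i_d}\|,\tag{14}
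$$

where $e_{q_i}$ is the vector normal to $q_i$ with the given horizontal components. At $(\xi,\nu)=0$, the Jacobian of (14) with respect to $q$ is $I-\partial_q\mathcal D$. By (A1), $q$ is a smooth function of the data. So are $\ddot e_x$, $\dot e_\Omega$ and $\dot{\bar\theta}$, by (12) and (6).

Next, $\dot q_d$ is an affine function of $\dot q$ with known coefficients. The definition of $e_{\omega_i}$ is thus a linear equation for $\dot q$, whose matrix at $(\xi,\nu)=0$ is again $I-\partial_q\mathcal D$. Hence $\dot q$ and $\omega_{i_d}$ are smooth functions of the data, and (6), (12), (13) take the form

$$
\dot\xi=f(\xi,R_d,\nu),\qquad f(0,R_d,\nu)=0 .\tag{15}
$$

Conversely, consider a solution of (15) and define $q(t)$ by (14). The affine map from $\dot q$ to the horizontal components of $\dot e_q$ is invertible for the same reason. Therefore the derivative of $q(t)$ is the velocity just computed, and we recover a solution of the closed loop. One more differentiation shows that $u_i$ is a smooth function of $(\xi,R_d,\nu)$.

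*b) Stability.* Differentiating $\mathcal V_0$ gives

$$
\begin{aligned}
\dot{\mathcal V}_0={}&\sigma_x\cdot\ddot e_x+k_xe_x\cdot\dot e_x+c_x\|\dot e_x\|^2+\sigma_R\cdot J_0\dot e_\Omega+k_Re_R\cdot e_\Omega+c_R\dot e_R\cdot J_0e_\Omega\\
&+\textstyle\sum_i\{\sigma_i\cdot(-\hat q_i^2\dot e_{\omega_i})+k_qe_{q_i}\cdot e_{\omega_i}+c_q\dot e_{q_i}\cdot e_{\omega_i}\}.
\end{aligned}
$$

Let $\mathcal V=\mathcal V_0+\frac12\tilde\theta^TH^{-1}\tilde\theta$. By (6), the term $\sigma\cdot b$ cancels in $\dot{\mathcal V}$. Every remaining term is a product of two smooth factors that vanish at $z=0$. So $\dot{\mathcal V}$ is a quadratic form in $z$ with coefficients continuous in $(\xi,R_d,\nu)$.

By (A2), this form is negative-definite near $(\xi,\nu)=0$, where $\mathcal V$ is also comparable to $\|\xi\|^2$. This proves (i).

To see that (A2) can be met, first choose $c_x,c_R$ small, so that the two payload blocks are definite. Then take $c_q=1$ and $k_\omega=2$. Each link contributes $-\|e_{\omega_i}\|^2-2e_{q_i}\cdot e_{\omega_i}-k_q\|e_{q_i}\|^2$ to the linearized derivative. The coupling terms $Y_x,Y_R$ involve only $e_{q_i}$, with coefficients independent of $k_q$, so a large $k_q$ suffices.

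*c) Equilibria.* By (5), $b_i=0$ if and only if $\tilde\theta_i$ is parallel to $q_i$. The conditions $b_x=b_R=0$ then give

$$
\ker\mathcal B(R_0,q)=\operatorname{range}N(R_0,q).\tag{16}
$$

Together with (6), this proves (ii).

Now let $w=0$ and $\nu=0$, so that $\bar\theta=\theta-N_*\lambda$. At $q=q^*$, the vector $\lambda$ cancels from (3). Thus $q^*$ solves (14), and it is the local solution by uniqueness. By (16), $b=0$, and hence $f=0$. Equations (7) and (1) give the remaining claims of (iii). ∎

### B. Proof of Proposition 2

*a) Linearization.* Put $\zeta=H^{-1/2}\tilde\theta$. Let $\Pi(R)$ be the orthogonal projection of $\xi=(z,\zeta)$ onto $\{0\}\times\operatorname{range}H^{-1/2}N_*(R)$. Then $p=\Pi\xi$ satisfies $\xi=p+w$ and $\|p\|=\|\lambda\|_G$.

Write $\frac12z^TSz$ for the quadratic part of $\mathcal V_0$. By (6), (12) and (13), the linearization of (15) at $(0,R,0)$ is

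$$
\mathcal L=\begin{bmatrix}A&B\\-B^TS&0\end{bmatrix},\qquad SA+A^TS<0,\qquad\ker B=\operatorname{range}H^{-1/2}N_* .\tag{17}
$$

Indeed, $B\zeta$ is the contribution of $b$ to $\dot z$, and $z^TSB\zeta=\sigma\cdot b$ to leading order. It follows that $\mathcal L\Pi=\Pi\mathcal L=0$.

Along $\dot\xi=\mathcal L\xi$, the function $z^TSz+\|\zeta\|^2$ is nonincreasing. It is constant only if $z\equiv0$, which forces $B\zeta=0$. By LaSalle's principle, $\mathcal L$ is Hurwitz on $\ker\Pi$, so $\mathcal L-\Pi$ is Hurwitz. Its Lyapunov equation gives a smooth matrix $P(R)>0$ with

$$
2w^TP\mathcal Lw=-\|w\|^2\quad\text{for } w\in\ker\Pi .\tag{18}
$$

*b) Nonlinear terms.* Let $\nu'$ be $\nu$ without its entry $\Omega_d$, and set $\kappa=\|\Omega_d\|^2+\|\nu'\|=O(\|\nu\|)$. When $z=0$, the vector $\Omega_d$ enters (14) only through $\hat\Omega_dJ_0\Omega_d$. When $w=0$ and $\nu=0$, the solution of (14) is $q^*$. Hence $(R_0,q)$ is within $O(\|w\|+\kappa)$ of $(R_d,q^*(R_d))$.

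Two estimates follow from this and (16). First, at $z=0$ the vector field is linear in $b$, so $f(p,R_d,\nu)=O(\kappa\|p\|)$. Second, $\dot\zeta=-H^{1/2}\mathcal B^T\sigma$, and $\Pi$ annihilates such vectors when $\mathcal B$ is evaluated at $(R_d,q^*)$. As $\sigma=O(\|w\|)$ and $\|\xi\|\le C\delta$, we obtain

$$
f=\mathcal Lw+O\big((\delta+\varepsilon)\|w\|+\kappa\|p\|\big),\qquad \Pi f=O\big(\|w\|(\|w\|+\kappa)\big).\tag{19}
$$

Since $\dot\Pi=O(\|\Omega_d\|)$, this yields

$$
\dot w=\mathcal Lw-\dot\Pi p+O\big((\delta+\varepsilon)\|w\|+\kappa\|p\|\big).\tag{20}
$$

Following [11], let $\dot U=(\dot\Pi\Pi-\Pi\dot\Pi)U$ with $U(0)=I$. Then $U$ is orthogonal, and $\Pi(t)U=U\Pi(0)$. For $p_0\in\operatorname{range}\Pi(0)$, we have $\Pi\frac d{dt}(Up_0)=0$, which is (9). So $U$ represents $\mathcal T$, and $y=U^Tp$ represents $\mathcal T^{-1}\lambda$. Using $\Pi\dot\Pi\Pi=0$,

$$
\dot y=U^T(\dot\Pi w+\Pi f).\tag{21}
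$$

*c) Relative error.* While $p\neq0$, put $\eta=\|w\|/\|p\|$ and $\varrho=w^TPw/\|p\|^2$. The latter is comparable to $\eta^2$. From (19) and (21),

$$
\|\dot y\|/\|y\|\le C(\|\nu\|\eta+\delta\eta^2).\tag{22}
$$

From (18), (20) and (22),

$$
\dot\varrho\le-\eta^2+C(\delta+\varepsilon)\eta^2+C\|\nu\|\eta+C\eta^2(\varepsilon\eta+\delta\eta^2).
$$

Let $\bar P=\max_{\mathcal A}\|P\|$, so that $\varrho(0)\le\bar P$. As long as $\varrho\le2\bar P$, the ratio $\eta$ is bounded. For small $\delta,\varepsilon$, we then have

$$
\dot\varrho\le-\tfrac12\eta^2+C\|\nu\|^2\le-c\varrho+C\|\nu\|^2 .\tag{23}
$$

This gives $\varrho\le\varrho(0)+C\sup\|\nu\|^2<2\bar P$. By (22), $p$ cannot vanish in finite time. Hence (23) holds for all $t\ge0$, and the bound on $w$ in (i) follows.

Integrating (23) gives $\int_0^t\eta^2\le C(\eta_0^2+E(t))$. By (22),

$$
\int_0^t\frac{\|\dot y\|}{\|y\|}\,dt\le C(\eta_0^2+E(t)).\tag{24}
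$$

This proves (ii). Since $\|y\|\le C\|\xi(0)\|\le C\|y(0)\|$, it also proves the first bound of (i).

If $E(\infty)<\infty$, then (24) shows that $y$ has finite length and stays away from zero. Moreover, (23) gives $\varrho\to0$. This proves (iii). ∎

### C. Proof of Proposition 3

The assumptions give $\|\nu\|\le Cv$ and $\kappa\le C\varepsilon v$. The lower bound in (11) is therefore Proposition 2(ii).

For the upper bound, write $\dot\Pi=v\Pi_s$. If $p=(0,H^{-1/2}N_*\lambda)$, then

$$
\Pi_sp=(I-\Pi)\big(0,H^{-1/2}\tfrac{dN_*}{ds}\lambda\big).
$$

If this vanishes, then $\frac{dN_*}{ds}\lambda\in\operatorname{range}N_*$, so $\lambda_i\,dq_i^*/ds$ is parallel to $q_i^*$ for every $i$. But $dq_i^*/ds$ is nonzero and normal to $q_i^*$. Hence $\lambda=0$.

Let $p\ne0$, and write $\Pi_sp=(0,\chi)\in\ker\Pi$, where $\chi\neq0$. Define $K=(\mathcal L-\Pi)^{-1}\Pi_s$ and $(z_1,\zeta_1)=Kp\in\ker\Pi$. By (17),

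$$
Az_1+B\zeta_1=0,\qquad -B^TSz_1=\chi .
$$

The second equation gives $z_1\ne0$, and then $\chi\cdot\zeta_1=z_1^TSAz_1<0$. By compactness, there is $c_1>0$ with

$$
\Pi_sp\cdot Kp\le-c_1\|p\|^2 .\tag{25}
$$

We subtract the first-order lag, as in [14, Theorem 6], by setting $\tilde w=w-vKp\in\ker\Pi$. We have $\dot p=\dot\Pi\xi+\Pi f$ and $|\dot v|\le\varepsilon v$. Equations (19) and (20) then give

$$
\begin{aligned}
\dot{\tilde w}&=\mathcal L\tilde w+O\big((\delta+\varepsilon)(\|\tilde w\|+v\|p\|)\big),\\
\tfrac12\tfrac d{dt}\|p\|^2&=v^2\,\Pi_sp\cdot Kp+v\,\Pi_sp\cdot\tilde w+O\big((\delta+\varepsilon)(\|\tilde w\|^2+v^2\|p\|^2)\big).
\end{aligned}
$$

The cross term is at most $\frac12c_1v^2\|p\|^2+C_1\|\tilde w\|^2$ for some $C_1$. Let

$$
\mathcal W=\tfrac12\|p\|^2+(C_1+2)\tilde w^TP\tilde w .
$$

For small $\delta,\varepsilon$, this function is comparable to $\|\xi\|^2$. By (18) and (25),

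$$
\dot{\mathcal W}\le-\tfrac14c_1v^2\|p\|^2-\|\tilde w\|^2\le-cv^2\mathcal W .
$$

This proves the upper bound, without using the restriction on $\eta_0$. ∎

### D. Proof of Proposition 4

We use two standard facts.

- The values at a point of the curvature $\mathcal F(X,Y)$, and of its iterated covariant derivatives, lie in the holonomy algebra of every connected neighborhood of that point [15, Ch. II, §10].
- If no nonempty product of $f_1,\dots,f_n$ is a square in a field of characteristic zero, then the $2^n$ products of distinct $\sqrt{f_i}$ are linearly independent over that field [16, Ch. VI, §8].

We take $\theta=0$ until step d).

*a) Leading term of the curvature.* Let $s_i=\|L_i\gamma\|$ and $\varphi_i=L_i\gamma/s_i$. Let $W$ be the $6\times n$ matrix with columns

$$
W_i=(h_x^{-1/2}R\varphi_i,\ h_R^{-1/2}\rho_i\times\varphi_i),
$$

and let $D=\mathrm{diag}[h_i^\circ]$. Since $q_i^*\cdot dq_i^*=0$, equation (9) becomes

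$$
\Gamma=\tau(D^{-1}+\tau W^TW)^{-1}W^TdW .\tag{26}
$$

Hence $\mathcal F=d\Gamma+\Gamma\wedge\Gamma=\tau D\Phi+O(\tau^2)$, where $\Phi$ is the skew-symmetric matrix of two-forms

$$
\Phi_{ij}(X,Y)=XW_i\cdot YW_j-YW_i\cdot XW_j .
$$

Let $X_1,X_2,X_3$ be the left-invariant vector fields with $X_aR=R\hat e_a$. They act on $\gamma$ by $X_a\gamma=\gamma\times e_a$. Therefore

$$
\Phi_{ij}(X_a,X_b)=\frac{g_{ij}^{ab}(\gamma)}{s_i^3s_j^3},\tag{27}
$$

where $g_{ij}^{ab}$ is a homogeneous polynomial of degree six. Call $\{i,j\}$ an *edge* if some $g_{ij}^{ab}$ is nonzero.

*b) The edges form a connected graph.* Put $\gamma_0=\bar\rho/\|\bar\rho\|$. Note that $\operatorname{range}\Lambda=(\mathbb I\bar\rho)^\perp$, and that $r_i\times\gamma_0\ne0$ by (A3).

*Case 1: $\mathbb I$ does not commute with $\hat{\bar\rho}$, and $r_k\cdot\mathbb I\bar\rho\neq0$ for some $k$.* Let $Y$ generate yaw, so that $Yq_i^*=e_3\times q_i^*$ and $Y\varphi_i=0$. Then

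$$
\Phi_{ij}(Y,X)=\frac1{h_x}X\big(e_3\cdot(q_i^*\times q_j^*)\big),\qquad
e_3\cdot(q_i^*\times q_j^*)=\frac{(\gamma\cdot\Lambda\gamma)\big((r_i\times r_j)\cdot\Lambda\gamma\big)}{s_is_j}.
$$

The last function vanishes at $\gamma_0$. So $\{i,j\}$ is an edge whenever neither factor of its numerator is the zero polynomial.

The first factor is nonzero because $\Lambda+\Lambda^T=n(\mathbb I^{-1}\hat{\bar\rho}-\hat{\bar\rho}\,\mathbb I^{-1})\neq0$. The second is nonzero unless $r_i\times r_j$ is a multiple of $\mathbb I\bar\rho$. This cannot happen when $r_i$ is parallel to $r_k$ and $r_j$ is not. Both of these classes of indices are nonempty, so the graph is connected.

*Case 2: the remaining geometries.* We claim that there are numbers $\beta_i\ne0$ with

$$
(I-\gamma_0\gamma_0^T)L_ix=\beta_ix\quad\text{for all }x\perp\gamma_0 .
$$

If $\mathbb I$ commutes with $\hat{\bar\rho}$, then $\mathbb I$ is scalar on $\gamma_0^\perp$, and $\Lambda=t\hat\gamma_0$ for a scalar $t$. The claim holds with $\beta_i=1-t\,r_i\cdot\gamma_0$, which is nonzero because $\operatorname{rank}L_i\ge2$.

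If instead all $r_i$ are normal to $\mathbb I\bar\rho$, then $\mathbb I\bar\rho$ is the normal of the attachment plane. That normal is an eigenvector of $\mathbb I$, so it is parallel to $\bar\rho$. Then $r_i\times\Lambda x$ is parallel to $\gamma_0$, and $\beta_i=1$.

At $\gamma=\gamma_0$, a tilt with $d\gamma=x$ now gives $d\varphi_i=\beta_ix$ and $dq_i^*=(\beta_i-1)Rx$. Take two such tilts with orthonormal $x_1,x_2$ and $x_1\times x_2=\gamma_0$. On this pair,

$$
\Phi_{ij}=h_R^{-1}\beta_i\beta_j\,\gamma_0\cdot(r_i\times r_j).
$$

So $\{i,j\}$ is an edge whenever the projections of $r_i,r_j$ onto $\gamma_0^\perp$ are not parallel. These projections are nonzero. They are not all parallel, by the symmetry of $\mathbb I$ in the first situation and by noncollinearity in the second. The graph is again connected.

*c) Independence of the entries.* Each $s_i^2$ is a positive semidefinite quadratic form of rank at least two, so it is irreducible in $\mathbb R[\gamma]$.

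These forms all equal $1$ at $\gamma_0$, so two of them are proportional only if they are equal. If $s_i^2=s_j^2$, comparing differentials at $\gamma_0$ gives

$$
\big(\gamma_0\times(r_i-r_j)\big)\cdot\Lambda x=0\quad\text{for all }x .
$$

Then $\gamma_0\times(r_i-r_j)$ is a multiple of $\mathbb I\bar\rho$ and is normal to $\bar\rho$. Since $\bar\rho\cdot\mathbb I\bar\rho>0$, it is zero, contrary to (A3). Thus the $s_i^2$ are distinct primes, and the products $s_is_j$ with $i<j$ are linearly independent over $\mathbb R(\gamma)$.

Let $\mathcal S$ be the span of the values at $R_*$ of the matrices $\Phi(X_a,X_b)$ and of all their iterated derivatives along $X_1,X_2,X_3$. Suppose that a skew-symmetric matrix $(c_{ij})$ is orthogonal to $\mathcal S$. By analyticity,

$$
\sum_{i<j}c_{ij}\Phi_{ij}(X_a,X_b)=0
$$

near $R_*$. By homogeneity of (27), this identity holds on an open cone of vectors $\gamma$. The independence just proved gives $c_{ij}g_{ij}^{ab}=0$, so $c_{ij}=0$ on every edge.

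Consequently, $\mathcal S$ contains the elementary skew-symmetric matrix $\mathsf E_{ij}$ of each edge. The matrices $D\mathsf E_{ij}$ are simultaneously conjugate to $\sqrt{h_i^\circ h_j^\circ}\,\mathsf E_{ij}$. Since the graph is connected, they generate a Lie algebra of dimension $n(n-1)/2$.

*d) Dependence on the gains.* The covariant derivative of a matrix field $M$ is $\nabla_XM=XM+[\Gamma(X),M]$. By (26), each matrix

$$
\tau^{-1}\nabla_{X_{a_1}}\cdots\nabla_{X_{a_k}}\big(\mathcal F(X_a,X_b)\big)(R_*)
$$

is a rational function of $\tau$ with no pole in $[0,\infty)$. Its value at $\tau=0$ is $D\,X_{a_1}\cdots X_{a_k}\Phi(X_a,X_b)(R_*)$.

By step c), some $n(n-1)/2$ iterated brackets of these matrices are linearly independent at $\tau=0$. A corresponding minor is a nonzero rational function of $\tau$, so it has finitely many positive zeros.

Fix any other $\tau>0$. The formation $q^*$ is smooth in $(R,\theta)$, so the minor remains nonzero for small $\theta$. The holonomy algebra of each connected neighborhood of $R_*$ then has dimension $n(n-1)/2$, and it is contained in the Lie algebra of $\mathsf{SO}(G)$. Since that group is connected, the holonomy is full. ∎

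*e) Attachments that satisfy (A3).* Suppose that the points are distinct, that $r_i\neq0$, and that they lie in a plane missing the mass center. Then $\bar\rho$ is transverse to the plane, which gives the first two conditions of (A3).

Choose body axes with $r_i$ along the first axis and the plane normal along the third. Then $\bar\rho_3\ne0$, and $\mathbb I$ is block diagonal with $\mathbb I_{33}=\mathbb I_{11}+\mathbb I_{22}$. Suppose that $\operatorname{rank}L_i\le1$. Since $\ker L_i\subset r_i^\perp$, we must have $\ker L_i=r_i^\perp$. This forces $\Lambda_{22}=0$ and $\Lambda_{32}=-\Lambda_{23}\neq0$.

The first relation gives $(\mathbb I^{-1})_{12}=0$. The second then gives $\mathbb I_{22}=\mathbb I_{33}$, which contradicts $\mathbb I_{11}>0$. So (A3) holds.

Finally, among noncollinear attachments the failure of (A3) is an algebraic condition. These examples show that it is a proper one for every $n\ge3$, so (A3) holds on an open dense set.

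### E. Proof of Proposition 5

A piecewise smooth loop can be reparameterized to be smooth, with all derivatives vanishing at its corners and endpoints. This does not change its transport. If it is flown in time $t_f\ge1$, then $\sup\|\nu\|=O(1/t_f)$ and $E(t_f)=O(1/t_f)$, with constants depending on the loop.

For (i), choose a loop within $\epsilon$ of $R_*$ whose transport is $Z$. Apply Proposition 2(i) with $\eta_0=0$ and $t_f$ large.

For (ii), let $Z_0=I$, and let $Z_1,Z_2,\dots$ be a sequence in $\mathsf{SO}(G)$ whose every tail is dense. Choose the $k$-th loop in $\mathcal A$, within $1/k$ of $R_*$, with transport $Z_kZ_{k-1}^{-1}$. Fly it in a time of at least one, slowly enough that $\|\nu\|\le\varepsilon/k$ and that its energy is at most $2^{-k}$.

The concatenation is a smooth command with $R_d\to R_*$, $\nu\to0$ and $E(\infty)\le1$. At the end $t_k$ of the $k$-th loop, $\mathcal T(t_k)=Z_k$.

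By Proposition 2(iii), $w\to0$ and $\mathcal T(t)^{-1}\lambda(t)\to\lambda_\infty\ne0$. Put $\varrho_\infty=\|\lambda_\infty\|_G$. Since transport is an isometry and $R_d\to R_*$, every limit point of $\lambda(t)$ has norm $\varrho_\infty$. Conversely,

$$
\lambda(t_k)-Z_k\lambda_\infty\to0,
$$

and $\mathsf{SO}(G)$ acts transitively on the sphere of radius $\varrho_\infty$. So every point of that sphere is a limit point. As $\tilde\theta-N_*(R_*)\lambda\to0$, this gives the stated limit set.

The quantities $q_i,T_i,u_i$ are continuous functions of $(\xi,R_d,\nu)$. By Proposition 1(iii), they are constant on the set where $w=0$, $R_d=R_*$ and $\nu=0$, so they converge. Finally, $\bar T_i-T_i-\lambda_i\to0$, and $\lambda_i$ has limit points of both signs. Hence $\bar T_i$ does not converge. ∎
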